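# On Greedy Formulations of the Max Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *greedy formulation* of the max flow problem is a linear program $\max\{c^Tx \mid Ax\le Lw,\ x\ge 0\}$ with real data $A\ge 0$ and $c>0$ that, for every capacity vector $w\ge0$, is solved by the greedy algorithm and has the max flow value as its optimum. We prove that the least number of rows of such a program is $n^{\Theta(\log n)}$ for complete networks on $n$ vertices, directed or undirected. In particular, no greedy or submodular $(0,1)$-matrix with polynomially many rows expresses max flow in this way, however many columns it has. For complete directed layered networks with a fixed number $\ell\ge128$ of layers of width $q$, the least number of rows is $\Theta(q^{\lfloor\log_2\ell\rfloor+1})$. The matrices in our upper bounds have real entries, and we show them to be greedy only for the right-hand sides $Lw$.

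**Keywords:** Greedy algorithm, linear programming, max flow, lower bounds

## 1 Introduction

Consider a packing program

$$\max\{c^Tx \mid Ax\le b,\ x\ge 0\} \tag{1}$$

with $b\ge0$ and a non-negative matrix $A$ without zero columns. The *greedy algorithm* starts at $x=0$ and raises $x_1,x_2,\dots$ in turn, each as far as the constraints permit. It never takes anything back.

Faigle, Kern and Peis [1] characterize the $(0,1)$-matrices on which this algorithm succeeds, and they single out the class of submodular matrices. That class covers max flow in $(s,t)$-planar graphs. For general graphs they pass to $(-1,0,1)$-matrices, whose negative entries let a later path cancel the flow on an earlier one.

We ask whether the negative entries are needed. The greedy algorithm may fail on the edge-path incidence matrix, but this says nothing about other matrices. Rows need not be edges, and columns need not be paths.

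Let $G=(V,E)$ be a network with $n$ vertices, $m$ edges, source $s$ and sink $t$. Write $h(w)$ for the max flow value under the capacities $w\in\mathbb R^E_+$.

**Definition 1 (Greedy formulation).** A *greedy formulation* for $G$ consists of real matrices $A\ge0$ and $L$ and a vector $c>0$ such that, for every $w\in\mathbb R_+^E$, the greedy solution of (1) with $b=Lw$ is optimal and has value $h(w)$. Its *size* is the number of rows of $A$. The least possible size is denoted by $\gamma(G)$.

Feasibility for all $w$ forces $L\ge 0$. Nothing else is assumed about the entries, the number of columns, their order or the cost of computing them. Weights $c_1\ge c_2\ge\dots\ge0$ as in [1] are covered, since trailing columns of weight zero can be dropped.

### 1.1 Contribution and related results

**Theorem 1.** *If $G$ is the complete directed or undirected network on $n$ vertices, then $\gamma(G)=n^{\Theta(\log n)}$.*

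The lower bound applies at once to every class of non-negative packing programs that the greedy algorithm solves.

**Corollary 1.** *Let $(A,c)$, with $A\ge0$ and $c_1\ge c_2\ge\dots\ge 0$, be such that (1) is greedily solvable for all $b\ge0$. Suppose that, for some $L$, the optimum for $b=Lw$ is the max flow value in the complete $n$-vertex network for all $w\ge0$. Then $A$ has $n^{\Omega(\log n)}$ rows.*

This includes the greedy $(0,1)$-matrices of [1, 2, 3], submodular matrices with decreasing supermodular weights [1], and Frank's model [4]. In contrast, the ternary path matrices of [1] have one row per edge.

For layered networks we obtain the exact exponent. Let $G_{q,\ell}$ have layers $1,\dots,\ell$ of $q$ vertices each, with $s$ as layer $0$ and $t$ as layer $\ell+1$, and with all edges from each layer to the next.

**Theorem 2.** *For directed $G_{q,\ell}$ with $\ell$ fixed, $\gamma(G_{q,\ell})=\Omega(q^{\lfloor\log_2\ell\rfloor+1})$. For fixed $\ell\ge128$, this bound is tight up to a constant factor.*

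Both upper bounds come from one construction. A *reachability formula* for $G$ is a formula of AND and OR gates, with leaves labeled by edges, that is true on $H\subseteq E$ exactly if $H$ contains an $(s,t)$-path.

**Theorem 3.** *If a directed network $G$ has a reachability formula with $\lambda$ leaves, then $\gamma(G)\le\lambda+O(m^3n^2)$.*

Earlier work on greedy matrices and flows [1–6] asks when the greedy algorithm succeeds on a given matrix. We minimize over all matrices. The dual of a greedy formulation is an extended formulation of the minimum cut problem in the sense of Yannakakis [7], but we count its variables and allow any number of inequalities. Lower bounds for tropical circuits, such as the recent ones in [8], concern dynamic programming, which greedy algorithms can outperform exponentially [9].

Our tools come from the monotone complexity of reachability, which was studied by Karchmer and Wigderson [10].

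- Section 3 uses Razborov's rank method [11] with Sherstov's pattern matrices [12], as Robere, Pitassi, Rossman and Cook [13] did for span programs.
- Section 4 uses the junta theorem of [14].
- Section 5 uses the branch-free max flow algorithm of Hertrich and Sering [15].

The known bounds for reachability do not apply directly, because the identity we extract in Section 2 holds only for *minimal* cuts. The new ingredients are this identity, the removal of the minimality restriction, and the simulation of a max flow computation by a packing program.

### 1.2 Two simple formulations

Every network has a greedy formulation with a single variable. Take one constraint $x_1\le w(\delta(S))$ for each $(s,t)$-cut $\delta(S)$. Hence $\gamma(G)\le2^{n-2}$. If $G$ is $(s,t)$-planar, the edge-path incidence matrix in left-to-right order gives $\gamma(G)\le m$ (see [1]).

A formulation for the complete directed network yields one of the same size for the undirected network, by substituting $w_{uv}=w_{vu}$. For Theorem 1 we therefore prove the lower bound in the undirected case and the upper bound in the directed case.

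## 2 The first greedy step

Throughout, $S$ denotes a vertex set with $s\in S$ and $t\notin S$, and $\delta(S)$ is the set of edges leaving $S$. A set $H\subseteq E$ is *connecting* if it contains an $(s,t)$-path. We call $S$ *minimal for* $H$ if $\delta(S)\cap H$ is an inclusionwise minimal $(s,t)$-cut of $(V,H)$.

Fix a greedy formulation of size $N$. An edge $e$ is a *label* of row $i$ if $L_{ie}>0$.

**Proposition 1.** *There are vectors $y^S\in\mathbb R^N_+$ for all $S$, and $a^H\in\mathbb R_+^N$ for all connecting $H$, such that*

1. *if $y^S_i>0$, then all labels of row $i$ lie in $\delta(S)$;*
2. *if $a^H_i>0$, then some label of row $i$ lies in $H$;*
3. *if $S$ is minimal for $H$, then $\sum_i a^H_iy^S_i=1$.*

*Proof.* Let $Q=\{y\ge0\mid A^Ty\ge c\}$. By duality, $h(w)=\min_{y\in Q}w^TL^Ty$ for all $w\ge 0$. The incidence vector $\chi_{\delta(S)}$ belongs to the polyhedron $L^TQ+\mathbb R^E_+$, since otherwise a separating vector $w\ge0$ would satisfy $w(\delta(S))<h(w)$. Choose $y^S\in Q$ with $L^Ty^S\le\chi_{\delta(S)}$. This gives the first property.

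Let $A_j$ be the first column in whose support every row has a label in $H$. If $w$ has support $H$, the greedy algorithm leaves all earlier variables at zero and makes $x_j$ positive. Such a column exists because $h(w)>0$. Put $a^H=A_j/c_j$. This gives the second property.

Now let $S$ be minimal for $H$. Set $w=1$ on $\delta(S)\cap H$, $w=m+1$ on the rest of $H$, and $w=0$ elsewhere. Then $\delta(S)$ is a minimum cut, so $y^S$ is dual optimal. The greedy solution is primal optimal and has $x_j>0$. Complementary slackness yields $A_j^Ty^S=c_j$. ∎

**Remark.** The lower bounds use only Proposition 1. So they also hold for adaptive greedy rules that choose the next variable as a function of the set of tight rows.

### 2.1 Example: blow-ups of layered networks

Let $G_{k,\ell}$ have edge set $E_0$ and inner vertices $1,\dots,T$, where $T=k\ell$. We extend each $z\in\{0,1\}^T$ by $z_s=1$ and $z_t=0$. The vector $z$ *cuts* a directed edge $uv$ if $z_u=1$ and $z_v=0$. It cuts an undirected edge $uv$ if $z_u\neq z_v$.

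Call $z$ *mixed* if it takes both values on every inner layer. A mixed vector defines a minimal cut. Indeed, each vertex of value $1$ is reached from $s$ through such vertices, and each vertex of value $0$ reaches $t$ through such vertices.

Fix a function $g:X\times C\to\{0,1\}$ on finite sets. The *blow-up* of $G_{k,\ell}$ replaces each inner vertex $v$ by the copies $\{v\}\times C$, and each edge by all edges between the corresponding copies. Every $\pi\in C^T$ selects a copy $H_\pi$ of $G_{k,\ell}$. Every $\xi\in X^T$ defines a set

$$S_\xi=\{s\}\cup\{(v,\omega)\mid g(\xi_v,\omega)=1\}.$$

On $H_\pi$, this set induces the vector $z(\xi,\pi)$ with components $g(\xi_v,\pi_v)$.

**Corollary 2.** *Suppose that a network containing the blow-up has a greedy formulation of size $N$. Then there are non-negative functions $y_i(\xi)$ and $a_{ie}(\pi)$, for $i\le N$ and $e\in E_0$, such that*

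$$a_{ie}(\pi)\,y_i(\xi)>0\ \Longrightarrow\ z(\xi,\pi)\text{ cuts }e, \tag{2}$$

$$z(\xi,\pi)\text{ mixed}\ \Longrightarrow\ \sum_{i,e}a_{ie}(\pi)\,y_i(\xi)=1. \tag{3}$$

*Proof.* Let $y_i(\xi)=y_i^{S_\xi}$. If $a_i^{H_\pi}>0$, choose one label of row $i$ in $H_\pi$. It is a copy of some $e\in E_0$, and we set $a_{ie}(\pi)=a_i^{H_\pi}$. All other $a_{ie}(\pi)$ are zero. Now apply Proposition 1. ∎

For real functions on $\{0,1\}^T$ we use the Fourier expansion $F(z)=\sum_U\hat F(U)(-1)^{\sum_{v\in U}z_v}$.

## 3 Directed layered networks

We prove the lower bound of Theorem 2. Put $r=\lfloor\log_2\ell\rfloor$ and $k=2r+2$.

For $e=uv\in E_0$, the polynomial $\kappa_e=z_u(1-z_v)$ indicates that $e$ is cut. Its degree is the number of inner endpoints of $e$. Let $\mathcal P$ be the space of functions on $\{0,1\}^T$ spanned by the products $\kappa_e\mu$, where $\mu$ is a monomial and $\deg\kappa_e+\deg\mu\le r$.

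The first two paragraphs of the next proof are known arguments: the reversible pebbling bound for a path [16] and its translation into a degree bound (see [17]).

**Proposition 2.** *No member of $\mathcal P$ equals $1$ on all mixed vectors.*

*Proof.* A *move* on a set $U$ of positive integers adds or removes $j+1$, provided that $j=0$ or $j\in U$. Call $U$ *$r$-reachable* if a sequence of moves leads from $\emptyset$ to $U$ through sets of size at most $r$. We claim that all elements of an $r$-reachable set are smaller than $2^r$. This is clear for $r=0$. For $r\ge1$, split each set of the sequence into its left part, up to $M=2^{r-1}$, and its right part. Whenever the right part becomes non-empty, the left part contains $M$. While the right part stays non-empty, the left part has size at most $r-1$. It cannot become empty during this period, since the reversed moves would show that a set containing $M$ is $(r-1)$-reachable. So the right part always has size at most $r-1$. Induction, applied to the right part shifted by $M$, proves the claim.

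Next we show that $1\notin\mathcal P$. Identify the variables within each layer. The resulting functions on $\{0,1\}^\ell$ have the basis $z_U=\prod_{j\in U}z_j$. Each generator of $\mathcal P$ becomes one of the following:

- zero;
- a difference $z_U-z_{U'}$ of two sets of size at most $r$ that differ by a move;
- a monomial $z_U$ with $\ell\in U$.

Consider the linear functional that maps $z_U$ to $1$ if $U$ is $r$-reachable and to $0$ otherwise. As $\ell\ge2^r$, it vanishes on all generators. It does not vanish on $1=z_\emptyset$.

Finally, let $p\in\mathcal P$. Then $1-p$ is a non-zero function of degree at most $r$. Such a function is non-zero on at least a $2^{-r}$ fraction of the cube. The fraction of non-mixed vectors is at most $\ell\,2^{1-k}<2^{-r}$. ∎

*Proof of the lower bound in Theorem 2.* By Proposition 2, there is a function $D$ supported on the mixed vectors with

$$\sum_zD(z)=1\qquad\text{and}\qquad\sum_zD(z)p(z)=0\quad\text{for all }p\in\mathcal P .$$

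Let $F(z)=(-1)^{z_1+\dots+z_T}D(z)$. Then $\hat F(\{1,\dots,T\})\ne0$.

Let $F_e$ arise from $F$ by fixing the inner endpoints of $e$ to the values that cut $e$. If $U$ contains such an endpoint, then $\hat F_e(U)=0$. Otherwise $\hat F_e(U)$ is a multiple of $\sum_zD(z)\kappa_e(z)\psi(z)$, where $\psi$ is the parity of the variables outside $U$ and $e$. Here $\deg\kappa_e+\deg\psi=T-|U|$. Therefore

$$\hat F_e(U)=0\qquad\text{whenever }|U|\ge T-r. \tag{4}$$

Let $R=\lfloor q/(2k)\rfloor$, $X=\{0,1\}^R$ and $C=\{1,\dots,R\}\times\{0,1\}$. Define $g(\zeta,(j,\varepsilon))=\zeta_j\oplus\varepsilon$. The blow-up is contained in $G_{q,\ell}$.

For a function $f$ on $\{0,1\}^T$, let $M(f)$ be the matrix with entries $f(z(\xi,\pi))$. As in [12],

$$\operatorname{rank}M(f)=\sum_{U:\ \hat f(U)\ne0}R^{|U|}. \tag{5}$$

To see this, write $\pi_v=(j_v,\varepsilon_v)$. Then $M(f)$ is the sum, over all $U$ and all $\iota\in\{1,\dots,R\}^U$, of the matrices

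$$\hat f(U)\cdot(-1)^{\sum_{v\in U}\xi_{v,\iota_v}}\cdot[\,j|_U=\iota\,](-1)^{\sum_{v\in U}\varepsilon_v}.$$

The factors depending on $\xi$ are pairwise orthogonal, and so are the factors depending on $\pi$. This proves (5).

Now take a greedy formulation of size $N$. By (2), (3) and the choice of the support of $F$,

$$F(z(\xi,\pi))=\sum_{i,e}y_i(\xi)\,F_e(z(\xi,\pi))\,a_{ie}(\pi)\qquad\text{for all }\xi,\pi.$$

Each summand is $M(F_e)$ with rescaled rows and columns. Comparing ranks by (4) and (5), we get

$$R^T\le N\,|E_0|\,2^TR^{T-r-1}.$$

Since $k$, $T$ and $|E_0|$ depend only on $\ell$, we have $N=\Omega(q^{r+1})$. ∎

## 4 Undirected networks

The rank argument does not extend to undirected networks. Along any $(s,t)$-path we have $\sum_{uv}(z_u-z_v)=1$, and each term vanishes unless its edge is cut. So we must use the fact that the terms in (3) are non-negative.

Let $X=C=\{0,1\}^b$, let $B=2^b$, and let $g$ be the inner product modulo $2$. A *rectangle* $\mathcal R$ is the product of a subset of $X^T$ and a subset of $C^T$. Let $\operatorname{acc}_{\mathcal R}(z)$ be the fraction of the pairs with $z(\xi,\pi)=z$ that lie in $\mathcal R$. A *conical $d$-junta* is a non-negative combination of conjunctions of at most $d$ literals $z_v$ or $1-z_v$.

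**Theorem 4 ([14]).** *There is a constant $\rho\in(0,1]$ such that the following holds for large $T$ and $b\ge100\log_2T$. For every rectangle $\mathcal R$ and every $d\ge1$, there is a conical $d$-junta $J$ with*

$$|\operatorname{acc}_{\mathcal R}(z)-J(z)|\le B^{-\rho}J(z)+B^{-\rho d}\qquad\text{for all }z\in\{0,1\}^T.$$

We also need a standard discrepancy estimate.

**Proposition 3.** *If $B\ge4T$, the Fourier coefficient of $\operatorname{acc}_{\mathcal R}$ at $U$ has absolute value at most $2(2/\sqrt B)^{|U|}$.*

*Proof.* Let $O$ be the $B\times B$ all-one matrix and $W=(-1)^g$ the Hadamard matrix. Their spectral norms are $B$ and $\sqrt B$. The uniform distributions on $g^{-1}(0)$ and $g^{-1}(1)$ are $\mu_0=(O+W)/(B^2+B)$ and $\mu_1=(O-W)/(B^2-B)$. Hence the matrices

$$\frac{\mu_0+\mu_1}2=\frac{BO-W}{B^3-B}\qquad\text{and}\qquad\frac{\mu_0-\mu_1}2=\frac{BW-O}{B^3-B}$$

have norms at most $(1+1/B)/B$ and $2/B^{3/2}$, respectively.

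Form the tensor product with the second matrix in the positions of $U$ and the first matrix elsewhere. The Fourier coefficient is the value of this bilinear form on the indicator vectors of the two sides of $\mathcal R$. Each of these vectors has norm at most $B^{T/2}$, and $(1+1/B)^T\le2$. ∎

*Proof of the lower bound in Theorem 1.* Let $\ell=2^r$ be the largest power of two with $\ell^{202}+2\le n$. Put

$$k=\ell,\qquad T=\ell^2,\qquad B=T^{100},\qquad d=\lfloor r/20\rfloor,\qquad \Delta=\lfloor\rho d\rfloor .$$

The blow-up has $TB+2\le n$ vertices. Suppose that $n$ is large and that a greedy formulation of size $N\le T^\Delta$ exists. As $T^\Delta=n^{\Omega(\log n)}$, it suffices to derive a contradiction. Note that the sum in (3) has at most $NT^2\le T^{2\Delta}$ terms.

*Step 1: passing to rectangles.* For each $i$, sort the vectors $\xi$ by $y_i(\xi)$ and divide the list into $T^{4\Delta}$ slices of equal size. Let $y_i^-(\xi)$ be the least value of $y_i$ on the slice of $\xi$. Let $p_e(z)$ be the average of

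$$\sum_i\min\{1,\ a_{ie}(\pi)\,y_i^-(\xi)\}$$

over all pairs with $z(\xi,\pi)=z$, and let $p=\sum_ep_e$. By (2), $p_e(z)=0$ unless $z$ cuts $e$.

On a single slice, each summand is a function of $\pi$ with values in $[0,1]$. It is therefore a convex combination of indicator functions of rectangles. So the $p_e$ are non-negative combinations of functions $\operatorname{acc}_{\mathcal R}$, and all coefficients together sum to at most $T^{6\Delta}$.

*Step 2: $p$ is close to $1$ on average.* If $z$ is mixed, (3) shows that $1-p(z)$ is the average, over the pairs with $z(\xi,\pi)=z$, of

$$\sum_{i,e}\Big(\min\{1,a_{ie}(\pi)y_i(\xi)\}-\min\{1,a_{ie}(\pi)y_i^-(\xi)\}\Big).$$

Each term is non-negative for all $\xi$ and $\pi$. For fixed $\pi$, its mean over all $\xi$ is at most $T^{-4\Delta}$, by telescoping over the slices. Under uniform $(\xi,\pi)$, every $z$ has probability at least $2^{-T}(1-1/B)^T\ge2^{-T-1}$.

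The non-mixed vectors form a fraction at most $\ell\,2^{1-\ell}$ of the cube, and $|1-p|\le T^{2\Delta}$ on them. Altogether,

$$2^{-T}\sum_z|1-p(z)|\ \le\ 2T^{-2\Delta}+T^{2\Delta}\ell\,2^{1-\ell}\ \le\ 3T^{-2\Delta}.$$

*Step 3: $p$ is close to $1$ everywhere.* Let $\tilde p$ be the part of $p$ of Fourier degree at most $\Delta$. By Proposition 3,

$$\max_z|p(z)-\tilde p(z)|\le 2T^{6\Delta}\sum_{j>\Delta}\big(2T/\sqrt B\big)^j\le T^{-2\Delta}.$$

So $|1-\tilde p|$ has mean at most $4T^{-2\Delta}$, and this bounds every Fourier coefficient of $1-\tilde p$. At most $(T+1)^\Delta$ of these coefficients are non-zero. Hence

$$p(z)=1\pm o(1)\qquad\text{uniformly for all }z\text{, mixed or not.} \tag{6}$$

*Step 4: a vector on which $p$ is too large.* We compare vectors that change value once along the layers with vectors that change three times. A similar comparison of one and three violated constraints appears in [18].

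For $0\le j\le\ell$, let $P_j$ be the sum of the $p_e$ over the edges between layers $j$ and $j+1$. Since $T^{6\Delta}B^{-\rho d}=o(1)$, Theorem 4 provides conical $d$-juntas $J_j$ with $P_j=(1\pm o(1))J_j\pm o(1)$.

Let $z^j$ be $1$ exactly on the layers up to $j$. Then $P_j(z^j)=p(z^j)$, so $J_j(z^j)=1\pm o(1)$ by (6).

For $0\le j<\ell/2$ and $\sigma\in\{1,2,4,\dots,\ell/4\}$, let $z^{j,\sigma}$ be $1$ exactly on the layers in $[0,j]\cup(j+\sigma,j+2\sigma]$. Put $j'=j+2\sigma$. This vector differs from $z^j$ only on the layers in $(j+\sigma,j+2\sigma]$. It differs from $z^{j'}$ only on the layers in $(j'-2\sigma,j'-\sigma]$.

For fixed $j$, the intervals $(j+\sigma,j+2\sigma]$ are disjoint. So a conjunction of $J_j$ that is true at $z^j$ is false at $z^{j,\sigma}$ for at most $d$ values of $\sigma$. As the coefficients are non-negative, at most $3d$ values of $\sigma$ satisfy

$$J_j(z^{j,\sigma})<\tfrac23J_j(z^j).$$

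In the same way, for fixed $j'$, at most $3d$ values of $\sigma$ satisfy $J_{j'}(z^{j'-2\sigma,\sigma})<\frac23J_{j'}(z^{j'})$.

This excludes at most $6d(\ell+1)$ of the $(r-1)\ell/2$ pairs $(j,\sigma)$. Some pair remains, and for it

$$p(z^{j,\sigma})\ \ge\ P_j(z^{j,\sigma})+P_{j'}(z^{j,\sigma})\ \ge\ \tfrac43-o(1).$$

This contradicts (6). ∎

## 5 Greedy formulations from reachability formulas

We now prove Theorem 3. We may assume that $G$ has an $(s,t)$-path. Edges that enter $s$ or leave $t$ are given flow zero throughout.

Our program has *control rows* and *main rows*. The control rows make the greedy algorithm compute a maximum flow and then collect it path by path. The main rows bound the optimum by $h(w)$. The difficulty is that the columns used for the computation must have positive weight and must not waste any capacity. The reachability formula supplies such columns.

For $u\in\mathbb R^E_+$, let $\beta(u)=\max_P\min_{e\in P}u_e$, where $P$ ranges over the $(s,t)$-paths. Write $\beta=\beta(w)$. The edges with $w_e\le\beta$ contain a cut, so

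$$\beta\le h(w)\le m\beta .$$

Put $\theta=1/(m+1)$. For a connecting set $H$, let $\alpha_H$ be $\theta$ times the length of the interval

$$\big\{a\in[0,\beta)\ \big|\ \{e\mid w_e>a\}=H\big\}.$$

Then

$$\sum_H\alpha_H=\theta\beta\qquad\text{and}\qquad\sum_{H\ni e}\alpha_H=\theta\min\{w_e,\beta\}. \tag{7}$$

### 5.1 Control rows

Control rows are grouped into *tanks* of two kinds.

- A *simple tank* is one row with right-hand side $\tau w_e$, for a constant $\tau>0$. Its *content* is its current slack.
- A *large tank* consists of $m$ rows with right-hand side $\tau w$. Its content is $\beta(u)$, where $u$ is its current slack vector. So it starts with content $\tau\beta$.

A *step* is a block of consecutive columns, specified by a list of tanks with positive *rates*. It has one column for each way of choosing a connecting set for every listed large tank. The column has the rate of each tank as its entry in the chosen rows, or in the single row if the tank is simple. Its other control entries are zero. The columns are ordered by non-increasing total size of the chosen sets.

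The *duration* of a step is the sum of its variables in the greedy solution.

**Proposition 4.** *Suppose that only control rows are present. Then a step lowers the content of each listed tank by its rate times the duration, and it lasts exactly until a listed tank is empty. Whenever a variable is raised, its chosen sets are the current supports of the slack vectors.*

*Proof.* Call a column *blocked* if it has a positive entry in a tight row. All columns that the greedy algorithm has passed are blocked.

If no listed tank is empty, the current supports are connecting, and they define an unblocked column. Every other unblocked column of the step chooses subsets of these supports, and hence comes later. So the column of the supports is raised next. Subtracting a common amount from all positive entries of a slack vector $u$, up to the smallest of them, lowers $\beta(u)$ by that amount.

If a listed tank is empty, all columns of the step are blocked. ∎

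### 5.2 Main rows

Fix a reachability formula with $\lambda$ leaves. Following [10], we associate two kinds of leaf sets with it.

- For connecting $H$, the formula is true on $H$. Descend from the root, keeping all children of each AND gate and one true child of each OR gate. The resulting leaf set $\Gamma_H$ has all its labels in $H$.
- For each $S$, the formula is false on $E\setminus\delta(S)$. Keep all children of each OR gate and one false child of each AND gate. The resulting leaf set $Y_S$ has all its labels in $\delta(S)$.

At every gate kept by both descents, exactly one child is kept by both. Thus $|\Gamma_H\cap Y_S|=1$.

There is one main row for each edge and one for each leaf. Let $\eta=1/(\lambda+1)$. Let $u_e$ be the vector with entry $1$ in the row of $e$, entry $\eta$ in the rows of the leaves labeled $e$, and zeros elsewhere. Write $u(K)=\sum_{e\in K}u_e$ and $g_H=\eta\chi_{\Gamma_H}$. Note that $g_H\le u(H)$. The right-hand side of the main rows is $\sum_ew_eu_e$.

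Define $y^S$ to be $\chi_{Y_S}$ on the leaf rows and zero on the control rows. In the row of $e$, let it be $\chi_{\delta(S)}(e)$ minus $\eta$ times the number of leaves in $Y_S$ labeled $e$. Then $y^S\ge0$, and

$$u_e^Ty^S=\chi_{\delta(S)}(e),\qquad g_H^Ty^S=\eta . \tag{8}$$

### 5.3 The columns

The columns form three phases. We first follow the greedy algorithm with the main rows ignored.

**Phase 1: computing a flow.** Let $w'_e=\min\{w_e,m\beta\}$. Since $h(w)\le m\beta$, we have $h(w')=h(w)$.

Hertrich and Sering [15] show that, for a fixed directed network, a ReLU network of size $O(m^2n^2)$ maps the capacities to the edge values of a maximum flow. Each of its gates computes $\max\{0,p\}$ for an affine function $p$ of the inputs and earlier gates. We may delete all constant terms. This replaces the output $f(w)$ by $\lim_{\tau\to\infty}f(\tau w)/\tau$, which is again a maximum flow.

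Apply this network to $w'$, and call the resulting flow $f$. As $w'_e\le m\beta$, there is a constant $K\ge m$ with $|p|\le K\beta$ at all gates. We have

$$\max\{0,p\}=(p+K\beta)-\min\{p+K\beta,\ K\beta\}.$$

The computation therefore becomes a sequence $v_j=\min\{p_j,p'_j\}$, for $j=1,\dots,M$ with $M=O(m^2n^2)$, that has the following properties.

- The first $m$ terms are the numbers $\min\{w_e,m\beta\}$.
- Each later operand has a non-negative value and is a fixed linear combination of $\beta$ and earlier terms.
- We have $0\le v_j\le K\beta$ for all $j$.
- Each $f_e$ is a fixed linear combination of $\beta,v_1,\dots,v_M$.

For each $j$ we use a *timer* tank of content $K\beta$, two operand tanks, and two steps. The first step drains the timer and the tanks holding $p_j$ and $p_j'$, all at rate $1$. Its duration is $v_j$. The second step drains the timer at rate $1$. Its duration is $K\beta-v_j$.

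The operands $w_e$ and $m\beta$ are available as initial contents. Suppose that a tank is to hold a non-negative quantity $a_0\beta+\sum_{j\le i}a_jv_j$ after the $i$-th pair of steps. Choose a large constant $Z$ and a large tank with initial content $(a_0+iZK)\beta$. For each $j\le i$, list this tank at rate $Z-a_j$ in the first step of pair $j$ and at rate $Z$ in the second. The pair removes $ZK\beta-a_jv_j$, so the final content is the desired one. As this content is non-negative, the tank shortens none of these steps.

In this way we prepare all operand tanks. We also prepare the following tanks for the end of the phase:

- $m+1$ *copies* of the flow $\theta f$, indexed by $E\cup\{0\}$, each with one tank per edge;
- for each edge $e$, a *spare tank* of content $\theta(w'_e-f_e)$.

Finally, every step of Phase 1 drains a large tank of initial content $MK\beta$, the *clock*, at rate $1$. The clock becomes empty exactly at the end of the phase. A column that chooses the set $H$ for the clock receives

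$$\text{main part }\ \frac{\theta}{MK}\,g_H\qquad\text{and weight }\ \frac{\theta}{MK}\,\eta .$$

By Proposition 4, Phase 1 puts the load $\sum_H\alpha_Hg_H$ on the main rows and earns $\eta\sum_H\alpha_H$.

**Phase 2: compensating for the computation.** A *carrier* of an edge $e$ is an $(s,t)$-path through $e$, a directed cycle through $e$, or the *spare carrier* $\{e\}$. A path or cycle carrier of $e$ uses the tanks of its edges in copy $e$. The spare carrier uses the spare tank of $e$. We also take new simple tanks $t_e$ of content $\theta w_e$.

Go through all connecting sets $H$ in order of non-increasing size. For each $H$, create one step for every $(s,t)$-path $P$ and every choice of carriers $K_e$, $e\in H$. At rate $1$, this step drains the tanks $t_e$ with $e\in H$, the tanks of $P$ in copy $0$, and the tanks of the carriers. If $\nu$ of the carriers are path carriers, its columns receive

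$$\text{main part }\ u(P)+\sum_{e\in H}u(K_e)-g_H\qquad\text{and weight }\ 1+\nu-\eta .$$

The main part is non-negative because $e\in K_e$ and $g_H\le u(H)$. The weight is positive.

**Proposition 5.** *The steps for $H$ have total duration $\alpha_H$.*

*Proof.* The sets with $\alpha_H>0$ form a chain $H_1\supset H_2\supset\cdots$, and we use induction along it. Before the turn of $H_i$, the tank $t_e$ is non-empty exactly for $e\in H_i$, and the least positive content is $\alpha_{H_i}$. Any set treated after $H_{i-1}$ (or from the start, if $i=1$) and before $H_i$ contains an edge outside $H_i$. Its steps have duration zero.

The steps for $H_i$ last at most $\alpha_{H_i}$ in total. Suppose that they last less. Then all $t_e$ with $e\in H_i$ are still non-empty afterwards.

Every copy still holds a flow, since only paths and cycles have been removed from it. By (7), copy $0$ has lost less than $\theta\beta\le\theta h(w)$ in value. So it still contains an $(s,t)$-path.

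For $e\in H_i$, the tank of $e$ in copy $e$ and the spare tank of $e$ together held $\theta w'_e$ at the start of the phase. By (7), they have lost less than $\theta\min\{w_e,\beta\}\le\theta w'_e$. By flow decomposition, $e$ has a carrier all of whose tanks are non-empty.

So some step for $H_i$ has no empty tank, although it has been executed. This contradicts Proposition 4.

After the last set of the chain, the non-empty tanks $t_e$ no longer form a connecting set. All remaining steps have duration zero. ∎

**Phase 3: collecting the rest.** For every copy and every $(s,t)$-path $P$, create a step that drains the tanks of $P$ in that copy at rate $1$. Its columns have main part $u(P)$ and weight $1$. At the end no copy contains an $(s,t)$-path, so every copy has flow value zero.

*Proof of Theorem 3.* The matrix and the weights do not depend on $w$, and the right-hand side is linear in $w$. Let $\bar x$ be the solution just described.

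By Proposition 5, the terms $g_H$ and $\eta$ of Phases 1 and 2 cancel. So $c^T\bar x$ equals the total flow value removed from the copies, which is

$$(m+1)\,\theta\,h(w)=h(w).$$

The load on the main rows is $\sum_ed_eu_e$, where $d_e$ is the amount removed in Phases 2 and 3 from the spare tank of $e$ and the tanks of $e$ in all copies. We have

$$d_e\le(m+1)\theta f_e+\theta(w'_e-f_e)\le w_e .$$

Hence $\bar x$ satisfies the main rows. Since all entries are non-negative, these rows never stop a variable early. So $\bar x$ is the greedy solution of the full program.

By (8), each $y^S$ satisfies the dual constraints of all three phases, and its dual value is $w(\delta(S))$. Taking a minimum cut shows that $\bar x$ is optimal.

There are $m+\lambda$ main rows, and $O(M+m^2)$ tanks with at most $m$ rows each. The size is therefore $\lambda+O(m^3n^2)$. ∎

**Remark.** The formula is needed only for exactness. Fix $0<\varepsilon<1$, omit the leaf rows and Phase 2, and store a single copy of $(1-\varepsilon)f$. In Phase 1, replace $\theta g_H$ by $\varepsilon$ times the incidence vector of a path in $H$, and $\theta\eta$ by $\varepsilon$. With $O(m^3n^2)$ rows, the greedy algorithm then finds a feasible flow of value at least $(1-\varepsilon)h(w)$.

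### 5.4 Example: complete and layered networks

Savitch's recursion [19] splits a path at its middle vertex. For the complete directed network it gives a reachability formula with at most $(2n)^{\lceil\log_2n\rceil}$ leaves. By Theorem 3, $\gamma(G)=n^{O(\log n)}$. This completes the proof of Theorem 1.

In $G_{q,\ell}$, all $(s,t)$-paths have $\ell+1$ edges. The recursion has depth $\lceil\log_2(\ell+1)\rceil=\lfloor\log_2\ell\rfloor+1$, and each level multiplies the number of leaves by at most $2q$. For fixed $\ell$, Theorem 3 gives

$$\gamma(G_{q,\ell})=O\big(q^{\lfloor\log_2\ell\rfloor+1}+q^8\big).$$

The first term dominates for $\ell\ge128$. This completes the proof of Theorem 2.

The construction relies on the right-hand side having the form $Lw$. We do not know whether the bound of Corollary 1 is attained, with real data, by programs that are greedily solvable for all $b\ge0$.

## References

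1. U. Faigle, W. Kern, B. Peis: On greedy and submodular matrices. TAPAS 2011 Proceedings, LNCS 6595 (2011).
2. A.J. Hoffman: On greedy algorithms that succeed. In: Surveys in Combinatorics, Cambridge Univ. Press, 97–112 (1985).
3. A.J. Hoffman, A.W.J. Kolen, M. Sakarovitch: Totally balanced and greedy matrices. SIAM J. Alg. Discr. Methods 6, 721–730 (1985).
4. A. Frank: Increasing the rooted connectivity of a digraph by one. Math. Programming 84, 565–576 (1999).
5. A.J. Hoffman, A.C. Tucker: Greedy packing and series-parallel graphs. J. Combin. Theory Ser. A 47, 6–15 (1988).
6. U. Faigle, W. Kern, B. Peis: Greedy oriented flows. Algorithmica 80, 1298–1314 (2018).
7. M. Yannakakis: Expressing combinatorial optimization problems by linear programs. JCSS 43, 441–466 (1991).
8. C. Hertrich, M. Stargalla: Tropical circuits with scalar multiplication gates. arXiv:2607.11540 (2026).
9. S. Jukna, H. Seiwert: Greedy can beat pure dynamic programming. Inform. Process. Lett. 142, 90–95 (2019).
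10. M. Karchmer, A. Wigderson: Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math. 3, 255–265 (1990).
11. A.A. Razborov: Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica 10, 81–93 (1990).
12. A.A. Sherstov: The pattern matrix method. SIAM J. Comput. 40, 1969–2000 (2011).
13. R. Robere, T. Pitassi, B. Rossman, S.A. Cook: Exponential lower bounds for monotone span programs. FOCS 2016 Proceedings, 406–415 (2016).
14. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman: Rectangles are nonnegative juntas. SIAM J. Comput. 45, 1835–1869 (2016).
15. C. Hertrich, L. Sering: ReLU neural networks of polynomial size for exact maximum flow computation. Math. Programming, doi:10.1007/s10107-024-02096-x; arXiv:2102.06635.
16. M. Li, P. Vitányi: Reversibility and adiabatic computation: trading time and space for energy. Proc. Royal Soc. London A 452, 769–789 (1996).
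17. S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals: Lifting with simple gadgets and applications to circuit and proof complexity. FOCS 2020 Proceedings; arXiv:2001.02144.
18. M. Göös, R. Jain, T. Watson: Extension complexity of independent set polytopes. SIAM J. Comput. 47, 241–269 (2018).
19. W.J. Savitch: Relationships between nondeterministic and deterministic tape complexities. JCSS 4, 177–192 (1970).
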